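# Backward-Consistent Sampling Super-Resolves Discontinuities in Sparsely Observed PDE Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion solvers for sparsely observed PDEs either correct the output of the denoiser or optimize its input. Pan et al. (2026) found the second approach better on discontinuous coefficients and analyzed it for a two-point prior in one dimension. We determine how accurately each approach can locate a discontinuity when the prior is arbitrary. Consider Poisson's equation in dimension $d\in\{2,3\}$, a two-phase source with a $C^s$ interface, and $m$ evenly spread point sensors. For every prior, input space optimization with the exact denoiser reaches error $m^{-s/d}$, up to logarithms, in polynomially many calls. No method using data of polynomial precision has a better exponent. Output space methods can stay at error $m^{-1/d}$, the sensor spacing, for $\exp(m^{\Omega(1)})$ calls, however smooth the interface is. The original FunBCS gradient flow also attains the optimal rate for every full-support binary prior with white noise, including on a nonlinear absorption problem.

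## 1 Introduction

In many inverse problems a material has two known phases, and the interface between them must be found from a few point values of a PDE solution. Diffusion priors are a leading tool for this task (Huang et al., 2024; Lin et al., 2026).

Pan et al. (2026) distinguish two ways of using such a prior. *Output space* methods, such as DDIS (Lin et al., 2026), denoise, correct the result toward the data, and renoise. Their *input space* method FunBCS, building on Alkhouri et al. (2025), searches for an input whose denoised image fits the data. For a one-dimensional Poisson problem with two possible jump locations, they prove that FunBCS finds the right one, while a single DDIS step leaves the mean unobserved error unchanged.

That analysis does not cover curved interfaces or general priors, and it gives no rate in the number of sensors. It also leaves open whether DDIS catches up over many steps. We therefore ask:

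> *How finely can each kind of solver locate an unknown interface, and at what cost?*

**Contributions.** Let $h$ be the sensor spacing.

- **A resolution barrier in output space.** For some priors on smooth interfaces, every output space method has error at least $ch$, even after exponentially many exact denoiser calls (Theorem 1).
- **Super-resolution from backward consistency.** Every denoiser output that fits the data locates a $C^s$ interface to within $(h\log(1/h))^s$, and an analytic interface to within $e^{-c/h}$ (Theorem 2). The prior need not favor smooth interfaces. The exponent $s$ is optimal (Proposition 1).
- **Global convergence.** The FunBCS flow fits the data from every initialization when the prior has full support (Theorem 3). A Jacobian-free variant does so in polynomial time for every prior (Theorem 4).

## 2 Background

**PDE inverse problems.** Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$, and fix a closed cube $\Omega_0\subset\Omega$. A *field* is a measurable $a:\Omega\to[0,1]$ that vanishes outside $\Omega_0$. The two phases are thus normalized to $0$ and $1$. With $u=0$ on $\partial\Omega$ and constants $0\le\alpha<\beta$, we consider

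$$
\text{(P)}\quad -\nabla^2u=a,\qquad\qquad \text{(S)}\quad -\nabla^2u+\big(\alpha+(\beta-\alpha)a\big)u=1 .
$$

The observations are $\mathcal A(a)=(u(x_1),\dots,u(x_m))\in[0,1]^m$. In (S) the map $\mathcal A$ is nonlinear. In (P) it is a bounded linear operator $A$ on $L^2(\Omega)$, and $P$ denotes the orthogonal projection onto $\operatorname{range}A^*=(\ker A)^\perp$.

The sensors have *fill distance* $h$ if every point of $\Omega$ is within $h$ of one. They are *$q$-separated* if their pairwise distances are at least $q$. Evenly spread sensors have $h\asymp q\asymp m^{-1/d}$. Uniformly random sensors have $h=O((\log m/m)^{1/d})$ with high probability.

**Interfaces.** Fix a non-integer $s>1$ and $M\ge1$. The class $\mathcal S(s,M)$, assumed nonempty, consists of the nonzero fields $\mathbb 1_{\{f>0\}}$ with

$$
\|f\|_{C^s}\le M,\qquad |f|+|\nabla f|\ge 1/M,\qquad f\le-1/M\ \text{ outside }\Omega_0 .
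$$

The interface is $\Gamma=\{f=0\}$. Errors are measured in $L^1$, which for two-phase fields is the misclassified volume. Unless stated otherwise, constants $c,C>0$ depend only on $d,\Omega_0,\alpha,\beta,s,M$, and $h,q$ are sufficiently small.

**Diffusion denoisers.** A *prior* $\pi$ is any probability measure on fields. We use white diffusion noise. The *denoising law* at input $v$ and noise level $\sigma$ is

$$
\pi_{v,\sigma}(da)\propto\exp\!\big(\sigma^{-2}(\langle v,a\rangle-\tfrac12\|a\|_2^2)\big)\,\pi(da),
$$

and the exact denoiser $D(v,\sigma)$ is its mean. Every denoiser output is therefore a field. Shifting the input tilts the denoising law:

$$
\pi_{v+\sigma^2A^*\lambda,\,\sigma}(da)\propto e^{\lambda\cdot Aa}\,\pi_{v,\sigma}(da),\qquad\lambda\in\mathbb R^m. \tag{1}
$$

Appendix A discusses related work, and Appendix C contains all proofs.

## 3 The Resolution Limit of Output Space Optimization

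Consider (P) with true field $a^*\sim\pi$, and fix $B\ge1$. An *output space method with $Q$ calls* uses inputs of the form

$$
v=\bar a+z+\sigma\xi, \tag{2}
$$

where:

- $\bar a$ is a convex combination of $0$ and earlier outputs;
- the correction $z$ lies in $\operatorname{range}A^*$ and satisfies $\|z\|_2\le B\operatorname{diam}(P\operatorname{supp}\pi)$;
- $\xi$ is one of $Q$ centered Gaussian fields, drawn in advance independently of $a^*$, each with covariance at most $B^2I$.

A call returns either $D(v,\sigma)$ or a fresh sample from $\pi_{v,\sigma}$. All choices, including $\sigma$, may be adaptive. The final answer has the form $\bar a+z$.

**Remark 1.** The DDIS update analyzed by Pan et al. has this form, with $B^2=1+\max_k(\sigma_{t_k}/\sigma_{t_{k-1}})^2$. With likelihood scale $\gamma$, its mean correction $(A^*A+\gamma^2\sigma_{t_k}^{-2}I)^{-1}A^*A(a^*-\bar a)$ has norm at most $\|P(a^*-\bar a)\|_2$. The class also allows Euler steps of the probability flow, restarts, and selection among particles. It excludes methods that differentiate through the denoiser.

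**Theorem 1** (Output space methods stall at the sensor spacing). *Let the sensors be $q$-separated. There are $c>0$, depending also on $B$, and a finitely supported prior on $\mathcal S(s,2M)$ with the following property. Every output space method with $Q\le\exp(cq^{-(d-1)/s})$ calls returns $\hat a$ with*

$$
\|\hat a-a^*\|_1\ge cq
$$

*with probability at least $1-\exp(-cq^{-(d-1)/s})$.*

**Remark 2.** Moving the interface by $\delta\ll q$ changes the field on a thin layer. Only a fraction $O(\delta/q)$ of the squared norm of that change is observed. A bounded correction is then too small to overturn the denoiser's preference at any noise level.

## 4 Input Space Optimization Below the Sensor Spacing

### 4.1 Analysis of Backward Consistency

Our main estimate concerns any distribution on fields whose mean observations fit the data. It applies to a single denoiser output and to a whole denoising law.

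**Theorem 2** (Consistency forces super-resolution). *Consider (P) or (S), any sensors with fill distance $h$, and $a^*\in\mathcal S(s,M)$. Let $\nu$ be a probability measure on fields such that $\|\mathbb E_\nu\mathcal A(a)-\mathcal A(a^*)\|_\infty\le\varepsilon\le h^2$. Then*

$$
\mathbb E_\nu\|a-a^*\|_1\le C\Big(\big(h\log\tfrac1h\big)^s+\sqrt\varepsilon\Big). \tag{3}
$$

*If $f$ is real-analytic near $\Gamma$, then $(h\log\frac1h)^s$ can be replaced by $e^{-c/h}$, with constants depending on $f$.*

**Remark 3.** Only the truth is assumed regular. The competing fields may be arbitrarily rough, and the prior may consist of independent pixels. Inequality (3) also certifies the output of any learned denoiser and any optimizer, provided that output is a field with small misfit.

**Proposition 1** (The exponent is optimal). *Consider (P) and fix $N\ge1$. For all large $m$ and every placement of $m$ sensors, there are $a_\pm\in\mathcal S(s,2M)$ with*

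$$
\|Aa_+-Aa_-\|_\infty\le m^{-N},\qquad \|a_+-a_-\|_1\ge c_N\,m^{-s/d}(\log m)^{-(s+d-1)} .
$$

Hence, when readings may be off by $m^{-N}$, no estimator and no sensor design improves on $m^{-s/d}$ by more than a power of $\log m$.

### 4.2 Global Convergence of the FunBCS Flow

Divide $\Omega_0$ into $n$ pixels and identify pixel fields with $[0,1]^n$. For (P), let $\mathcal A_n$ be any linear discretization of $\mathcal A$. For (S), let it be a linear readout of the standard finite-difference solution. With $y=\mathcal A(a^*)$, the discretization error is

$$
\varepsilon_n=\min_{a\in[0,1]^n}\|\mathcal A_n(a)-y\|_2+\sup_{a\in[0,1]^n}\|\mathcal A_n(a)-\mathcal A(a)\|_2 .
$$

Up to a rescaling of time, FunBCS follows the flow

$$
\dot v=-\nabla_v\tfrac12\|\mathcal A_n(D(v,\sigma))-y\|_2^2. \tag{4}
$$

**Theorem 3** (FunBCS attains the optimal resolution). *Consider (P) or (S), and let $\pi$ be any prior on $\{0,1\}^n$ with full support. For every $\sigma>0$ and every initial input, the misfit along (4) converges to its minimum over $[0,1]^n$. Consequently, if $a^*\in\mathcal S(s,M)$ and $\varepsilon_n\le h^2$, then*

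$$
\limsup_{t\to\infty}\|D(v(t),\sigma)-a^*\|_1\le C\Big(\big(h\log\tfrac1h\big)^s+\sqrt{\varepsilon_n}\Big).
$$

### 4.3 Polynomial Time at Every Noise Level

Proposition 4 of Pan et al. shows that (4) can need time exponential in $\sigma^{-2}$ to leave a wrong mode. Dropping the denoiser Jacobian removes this delay and the support assumption.

> **Algorithm 1** (Jacobian-free input space optimization).
> **Require:** data $y$, noise level $\sigma$, tolerance $\gamma\in(0,1)$, and any starting field $\bar a$.
> 1. Set $v_0=\bar a+\sigma\xi$, with fresh white noise $\xi$.
> 2. For $0\le k<T:=\lceil(1+m/\gamma^2)\log(m/\gamma^2)\rceil$, set
> $$v_{k+1}=v_k-\frac{\sigma^2A^*\big(AD(v_k,\sigma)-y\big)+\gamma^2(v_k-v_0)}{m+\gamma^2}.$$
> 3. Return $\hat a=D(v_T,\sigma)$.

**Theorem 4** (Every prior, polynomially many calls). *Consider (P). Let $\pi$ be any prior, let $a^*\sim\pi$, and suppose $\|y-Aa^*\|_\infty\le\gamma$. For $p\in(0,1)$, put $H=m\log(15/\gamma)+\sigma^{-2}+3\log(3/p)$. With probability at least $1-p$,*

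$$
\|A\hat a-Aa^*\|_\infty\le4\gamma\sqrt H .
$$

*In particular, $\gamma$ can be chosen so that $T=\operatorname{poly}(m,1/\sigma,\log(1/p))$ and, on this event,*

$$
\|\hat a-a^*\|_1\le C\big(h\log\tfrac1h\big)^s\qquad\text{whenever }a^*\in\mathcal S(s,M).
$$

**Remark 4.** Theorem 4 applies to the prior of Theorem 1. With evenly spread sensors, reaching error $o(h)$ therefore takes polynomially many calls in input space and $\exp(m^{\Omega(1)})$ calls in output space. Algorithm 1 moves the input only within $\operatorname{range}A^*$, as (2) does. It succeeds because its correction may accumulate beyond the bound in (2).

## 5 Conclusion

Backward consistency keeps the reconstruction between the two phase values. For the equations studied here, that constraint and the data locate an interface at the optimal order, and input space optimization finds such a reconstruction efficiently. Output space optimization can stay at the sensor spacing for exponentially long. Appendix B lists what remains open.

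## A Extended Related Work

**Theoretical guarantees.** Diffusion posterior sampling is intractable in general (Gupta et al., 2024; Bruna and Han, 2024; Moitra et al., 2026). Positive results use log-concavity (Xun et al., 2025), restricted isometries (Leong and Traonmilin, 2025), or a sparse prior with incoherent measurements (Lee et al., 2026). Wang (2026) gives polynomial-time PDE estimators for smooth coefficients. None of these covers point observations of an elliptic equation under an arbitrary prior on discontinuous fields.

**Classical inverse solvers.** The principle that a two-valued function is determined by its moments when it is the sign of a combination of the test functions goes back to Markov (Krein and Nudelman, 1977). Mao (2011) applies it to Fourier data. Its quantitative form is standard in bang-bang control (Deckelnick and Hinze, 2012), and dual certificates are standard for point sources (Candès and Fernandez-Granda, 2014). Cohen et al. (2023) resolve interfaces below the grid scale by nonlinear fits to cell averages.

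The new ingredient here is a certificate of arbitrary order whose poles are prescribed scattered sensors. It is in the spirit of Hilbert's lemniscate theorem. Obtaining positive quadrature weights by duality follows Mhaskar et al. (2001). Proposition 1 parallels the stability barrier of Platte et al. (2011).

**Optimization.** Identity (1) appears in Moitra et al. (2026). Algorithm 1 is gradient descent on the dual problem of maximum entropy on the mean (Gamboa and Gassiat, 1997), and Kim et al. (2025) use dual variables in diffusion solvers. The proof of Theorem 3 resembles convergence arguments for affine scaling (Tseng and Luo, 1992). The hidden convexity of (S) is of the kind used by Angeris et al. (2021).

## B Limitations & Future Directions

Darcy flow is not covered. In one dimension, the Darcy coefficient inside a sensor-free cell affects the data through a single integral, so a jump can be smeared invisibly. A Darcy theorem would have to use more about the prior or the geometry.

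Our upper bounds use only the phase values encoded in the prior, so box-constrained least squares also satisfies (3). Theorem 1 is a worst-case statement over priors. Theorems 1, 3 and 4 use white noise and the exact denoiser. Extending them to correlated noise and learned denoisers is open. We report no experiments.

## C Proofs

On each ball of radius $c$ that meets $\{|f|\le c\}$, the function $f$ increases in some direction at a rate between $c$ and $C$. Hence $\operatorname{dist}(x,\Gamma)\le C|f(x)|$ there, and

$$
\big|\{|f|\le t\}\cap B(x,R)\big|\le C\,t\,R^{d-1}. \tag{5}
$$

Fix a smooth $\zeta$ supported in the unit ball with $0\le\zeta\le1=\zeta(0)$. A *bump of radius $\ell$* is a function $c_0\ell^s\zeta((x-z)/\ell)$ with $z\in\Gamma$. For small $c_0$ and $\ell$, adding disjoint bumps to $f$ with coefficients in $[-1,1]$ gives a member of $\mathcal S(s,2M)$. A bump with coefficient $\pm1$ changes the phase on a region of volume $\asymp\ell^{s+d-1}$.

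### C.1 Helpful Lemmas

**Lemma 1** (Positive quadrature). *Let $\mathcal B=B(z,R)\subset\Omega$ and let $V\in[0,\beta]$ be constant. There are weights $p_i\ge0$ on the sensors in $\mathcal B$, with $\sum_ip_i\le1$, such that every bounded solution of $\nabla^2w=Vw$ in $\mathcal B$ satisfies*

$$
\Big|\sum_ip_iw(x_i)-w(z)\Big|\le Ce^{-cR/h}\sup_{\mathcal B}|w| .
$$

*Proof.* Put $\ell=Nh$, where $N$ is a large constant. If $R\le3\ell$, take $p=0$. Otherwise, we first show that

$$
w\ge0\text{ at all sensors in }\mathcal B\quad\Longrightarrow\quad w(z)\ge-Ce^{-cR/h}\sup|w|. \tag{6}
$$

Let $\mathcal B'=B(z,R-2\ell)$ and $\rho(x)=e^{-|x-z|/\ell}$. Each $x\in\mathcal B'$ is within $h$ of a sensor. The interior gradient estimate therefore bounds the negative part of $w$:

$$
w_-(x)\le h\sup_{B(x,h)}|\nabla w|\le Ch\,\ell^{-d-1}\int_{B(x,2\ell)}|w| .
$$

The weight $\rho$ changes by a factor at most $e^2$ over distance $2\ell$. Fubini's theorem gives $\int_{\mathcal B'}w_-\rho\le(C/N)\int_{\mathcal B}|w|\rho$. Choose $N$ with $C/N\le\frac12$. Then

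$$
\int_{\mathcal B'}w\rho=\int_{\mathcal B'}|w|\rho-2\int_{\mathcal B'}w_-\rho\ \ge\ -\int_{\mathcal B\setminus\mathcal B'}|w|\rho\ \ge\ -CR^de^{-R/\ell}\sup|w| .
$$

Each spherical mean of $w$ about $z$ equals $w(z)$ times a factor that is at least $1$. The left side is thus $w(z)$ times a number at least $c\ell^d$. This proves (6).

By the minimax theorem, with $w$ ranging over solutions bounded by $1$,

$$
\min_p\sup_w\Big[\sum_ip_iw(x_i)-w(z)\Big]=\sup_w\,[-t_w-w(z)],\qquad t_w=\max\big(0,-\min_iw(x_i)\big).
$$

The solution $w+t_w\cosh(\sqrt V\,(x-z)_1)$ is nonnegative at the sensors and bounded by $C$. By (6), the supremum is at most $Ce^{-cR/h}$. Replacing $w$ by $-w$ gives the absolute value. ∎

Let $L=-\nabla^2+V$, where $V=0$ for (P) and $V=\alpha+(\beta-\alpha)a^*$ for (S). Its Dirichlet Green's function satisfies $0\le G(x,z)\le C/|x-z|$.

**Lemma 2** (Certificate). *Let $r=C_0h\log(1/h)$ with $C_0$ large, and let $\eta=r^s$. There is $\lambda\in\mathbb R^m$ with $\|\lambda\|_1\le C$ such that $\varphi=\sum_i\lambda_iG(\cdot,x_i)$ satisfies*

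$$
\operatorname{sign}(f)\,\varphi\ \ge\ c\min(|f|,r)-C\eta\,\mathbb 1_{\{|f|\le C\eta\}}\qquad\text{on }\Omega_0. \tag{7}
$$

*For analytic $f$, the same holds with $r$ a small constant and $\eta=e^{-c/h}$.*

*Proof.* **Step 1: an approximate solution near $\Gamma$.** Let $U=\{|f|<6r\}$. We construct $g\in W^{2,\infty}(U)$ with

$$
|Lg|\le Cr^{s-2},\qquad |g-f|\le C(\eta+r|f|),\qquad c\le|\nabla g|\le C. \tag{8}
$$

If $s<2$, mollify $f$ at scale $r$ with an even kernel.

If $s>2$, let $V_0$ be either value of $V$, and locally use $f$ as the last coordinate. In these coordinates $-\nabla^2+V_0$ has $C^{s-2}$ coefficients, and the second transversal derivative has coefficient $-|\nabla f|^2\ne0$. Prescribe $g=0$ and $\nabla g=\nabla f$ on $\Gamma$. Require $(-\nabla^2+V_0)g$ and its transversal derivatives up to order $\lfloor s\rfloor-2$ to vanish on $\Gamma$. This determines successively the transversal derivatives of $g$ of orders $j\le\lfloor s\rfloor$, and the $j$th lies in $C^{s-j}(\Gamma)$.

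By the trace theorem for Hölder spaces (Triebel, 1983, §2.7.2), any such data are attained by a $C^s$ function of comparable norm. These local functions agree on $\Gamma$ to order $\lfloor s\rfloor$, so a partition of unity glues them. The result satisfies $|(-\nabla^2+V_0)g|\le C|f|^{s-2}$ and $|g-f|\le Cf^2$. Use the appropriate $V_0$ on each side of $\Gamma$. The two pieces agree to first order, which gives (8).

**Step 2: an exact solution.** Solve $Le=Lg$ in $U$ with $e=0$ on $\partial U$. The barrier $b=49r^2-g^2$ is nonnegative and satisfies

$$
Lb\ge2|\nabla g|^2-2|g|\,|\nabla^2g|\ge c,
$$

because $|g||\nabla^2g|\le C(r^{s-1}+r^2)$. The maximum principle gives $|e|\le C\eta$. The interior gradient estimate gives $|\nabla e|\le Cr^{s-1}$ on $\{|f|<4r\}$. On that set, $w=g-e$ satisfies

$$
Lw=0,\qquad |w-f|\le C(\eta+r|f|)\le r/10,\qquad |\nabla w|\le C. \tag{9}
$$

For analytic $f$, the Cauchy–Kovalevskaya theorem solves the Cauchy problem of Step 1 exactly on each side. This gives (9) with a small constant $r$.

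**Step 3: sources with the signs of the phases.** Let $\Phi$ be smooth, odd, and concave on $[0,\infty)$, with $\Phi(t)=t$ on $[0,2]$ and $\Phi=5/2$ on $[3,\infty)$. Let $\chi$ equal $1$ on $\Omega_0$, vanish on $\partial\Omega$, and solve $L\chi=0$ in between. Since $0\le\chi\le1$, the distribution $L\chi$ is a finite nonnegative measure supported in $\Omega_0$. Define

$$
\varphi_0=r\,\Phi(w/r)\ \text{ on }\{|f|<4r\},\qquad \varphi_0=\tfrac52\,r\operatorname{sign}(f)\,\chi\ \text{ elsewhere}.
$$

The formulas agree near $|f|=4r$. On $\{|f|<4r\}$, with $t=w/r$,

$$
L\varphi_0=-\Phi''(t)\,|\nabla w|^2/r+Vr\big(\Phi(t)-t\Phi'(t)\big).
$$

Both terms have the sign of $t$ and vanish for $|t|\le2$. So $\mu=L\varphi_0$ has the sign of $f$ and is supported in $\Omega_0\cap\{|f|\ge1.9r\}$. By (5), its total variation is at most $C$. Moreover,

$$
\int G(x,z)\,\mu(dz)=\varphi_0(x)=w(x)\qquad\text{when }|f(x)|\le r. \tag{10}
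$$

**Step 4: moving the sources to the sensors.** Replace $\mu$ by a Riemann sum with the same signs, fine enough to change (10) by at most $\eta$. Around each atom, the ball of radius $cr$ lies in one phase and in $\Omega\cap\{|f|\ge1.5r\}$. For $|f(x)|\le r$, the function $G(x,\cdot)$ solves the homogeneous equation in that ball and is at most $C/r$ there.

Distribute each atom over the sensors using Lemma 1. This changes (10) by at most $Cr^{-1}e^{-cr/h}\le C\eta$. We obtain $\lambda$ with $\|\lambda\|_1\le C$, where $\lambda_i$ has the sign of $f(x_i)$ and vanishes if $|f(x_i)|\le r$. By (9),

$$
\operatorname{sign}(f)\,\varphi\ge|f|/2-C\eta\qquad\text{on }\{|f|\le r\}.
$$

This proves (7) there, and gives $\operatorname{sign}(f)\varphi\ge r/4$ on $\{|f|=r\}$.

**Step 5: away from the interface.** On $\{f>r\}$ we have $L\varphi\ge0$. Compare $\varphi$ with the subsolution $\frac r4\exp(\sqrt\beta\,(x^{(1)}-1))$, where $x^{(1)}$ is the first coordinate. This gives $\varphi\ge cr$.

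On $\{f<-r\}$ we have $L(-\varphi)\ge0$, and $\varphi=0$ on $\partial\Omega$. Let $z_0$ maximize $f$. Then $f(z_0)\ge1/M$, so $z_0$ is at distance at least $c$ from $\{f\le0\}$. Let $G_-$ be the Green's function of $\Omega$ for the constant potential of the outer phase. The function $G_-(\cdot,z_0)$ is at most $C$ on $\{f\le0\}$ and at least $c$ on $\Omega_0$. Comparison gives $-\varphi\ge crG_-(\cdot,z_0)$ on $\{f<-r\}$, which completes (7). ∎

**Lemma 3** (Thin layers are mostly unobserved). *Consider (P) with $q$-separated sensors. If $R\subset\{|f|\le\delta\}$ and $\delta\le q$, then $\|P\mathbb 1_R\|_2^2\le C\delta^2/q$.*

*Proof.* It suffices to find $b$ with $Ab=A\mathbb 1_R$ and $\|b\|_2^2\le C\delta^2/q$.

Let $b_0$ be the average of $\mathbb 1_R$ over balls of radius $q$. By (5), $\|b_0\|_\infty\le C\delta/q$ and $\|b_0\|_1\le C\delta$. Hence $\|b_0\|_2^2\le C\delta^2/q$.

Let $k$ be the Newtonian kernel minus its average over balls of radius $q$. It vanishes for $|x|>q$ and satisfies $|k(x)|\le Cq^{1/2}|x|^{3/2-d}$. The solution of (P) with source $\mathbb 1_R-b_0$ is $e=k*\mathbb 1_R$. Summing (5) over dyadic annuli gives $|e|\le C\delta q$. At most $Cq^{1-d}$ sensors lie in the support of $e$.

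The function $\tilde e=\sum_ie(x_i)\zeta(2(x-x_i)/q)$ agrees with $e$ at every sensor, and

$$
\|\nabla^2\tilde e\|_2^2\le Cq^{1-d}(\delta q)^2q^{d-4}=C\delta^2/q .
$$

Take $b=b_0-\nabla^2\tilde e$. ∎

### C.2 Proof of Theorem 1

**The prior.** Fix $a_0=\mathbb 1_{\{f>0\}}\in\mathcal S(s,M)$. Let $\delta=c_1q/B$ with $c_1$ small, and define $\ell$ by $c_0\ell^s=\delta$. Place $J\asymp\ell^{1-d}$ disjoint bumps on $\Gamma$.

Form random subsets by keeping each bump with a small constant probability $\kappa$. By Chernoff's inequality and a union bound, there are $N\ge e^{cJ}$ subsets of size at least $\kappa J/2$ whose pairwise intersections have size at most $2\kappa^2J$. Adding the $j$th subset of bumps to $f$ gives $a_j=a_0+\mathbb 1_{R_j}$. For $\kappa$ small enough,

$$
R_j\subset\{|f|\le\delta\},\qquad|R_j|\asymp\delta,\qquad|R_j\cap R_l|\le|R_j|/4\quad(l\ne j).
$$

Give $a_0$ mass $N^{-1/2}$ and divide the rest equally among $a_1,\dots,a_N$.

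**An invariant.** Condition on $a^*=a_j$ with $j\ge1$. Write $R=R_j$ and $\omega=|R|$. By Lemma 3 and the choice of $c_1$, every allowed correction satisfies

$$
\langle z,\mathbb 1_R\rangle\le\|z\|_2\|P\mathbb 1_R\|_2\le CB\delta^2/q\le\omega/16 .
$$

Except with probability $QN^{-1/(16B^2)}$, all $Q$ noise fields satisfy $\langle\xi,\mathbb 1_R\rangle\le Z\sqrt\omega$, where $Z^2=\frac18\log N$. Assume this event.

Suppose every output $o$ so far satisfies $\langle o,\mathbb 1_R\rangle\le5\omega/16$. Then so does $\bar a$, and $\langle\bar a+z,\mathbb 1_R\rangle\le3\omega/8$. For the next call, whatever $\sigma$ is,

$$
\begin{aligned}
\log\frac{\pi_{v,\sigma}(a_j)}{\pi_{v,\sigma}(a_0)}&=\log\frac{\pi(a_j)}{\pi(a_0)}+\frac{\langle v,\mathbb 1_R\rangle-\omega/2}{\sigma^2}\\
&\le-\tfrac12\log N-\frac{\omega}{8\sigma^2}+\frac{Z\sqrt\omega}{\sigma}\ \le\ -\tfrac12\log N+2Z^2=-\tfrac14\log N .
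\end{aligned}
$$

Thus $a_j$ has weight at most $N^{-1/4}\le1/16$. Every other mode has inner product at most $\omega/4$ with $\mathbb 1_R$. A denoiser output therefore preserves the invariant, and a sample preserves it except with probability $N^{-1/4}$.

**Conclusion.** If the invariant holds to the end, then

$$
\|\hat a-a^*\|_1\ge\langle a^*-\bar a-z,\mathbb 1_R\rangle\ge5\omega/8\ge cq .
$$

For $Q\le N^{1/(32B^2)}$, the exceptional probability is at most

$$
N^{-1/2}+QN^{-1/(16B^2)}+QN^{-1/4}\le3N^{-1/(32B^2)}.
$$

Finally, $\log N\ge cq^{-(d-1)/s}$. ∎

### C.3 Proof of Theorem 2

For any field $a$, subtracting the two equations gives

$$
\text{(P):}\ \ L(u_{a^*}-u_a)=a^*-a,\qquad\quad\text{(S):}\ \ L(u_a-u_{a^*})=(\beta-\alpha)\,u_a\,(a^*-a).
$$

Set $W_a=1$ for (P) and $W_a=(\beta-\alpha)u_a$ for (S). By comparison with constant potentials, $c\le W_a\le C$ on $\Omega_0$. With $\lambda$ and $\varphi$ from Lemma 2,

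$$
\int\varphi\,W_a\,(a^*-a)=\pm\lambda\cdot\big(\mathcal A(a)-\mathcal A(a^*)\big),
$$

where the sign depends only on the model. Since $0\le a\le1$, we have $a^*-a=\operatorname{sign}(f)|a-a^*|$ almost everywhere. Averaging over $\nu$ and using (7) and (5),

$$
\mathbb E_\nu\int\min(|f|,r)\,|a-a^*|\le C(\varepsilon+\eta^2).
$$

Put $\tau=\eta+\sqrt\varepsilon$. We have $\tau\le r$, because $\eta=o(r)$ and $\sqrt\varepsilon\le h=o(r)$. The set $\{|f|\le\tau\}$ has volume at most $C\tau$, and $\min(|f|,r)\ge\tau$ off it. Hence

$$
\mathbb E_\nu\|a-a^*\|_1\le C\tau+C(\varepsilon+\eta^2)/\tau\le C\tau .\qquad∎
$$

### C.4 Proof of Proposition 1

Let $q=cm^{-1/d}$ with $c$ small. The balls of radius $q$ around the sensors then have small total volume. Fix $f$ defining a member of $\mathcal S(s,M)$. By the coarea formula, some level set $\{f=t\}$ with $0\le t\le1/(4M)$ has area at least a constant outside these balls. Replace $f$ by $f-t$. There are then $cq^{1-d}$ disjoint sensor-free balls $B(z_k,q)$ centered on $\Gamma$.

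Let $n=\lceil C_N\log m\rceil$. The harmonic polynomials of degree at most $n$ form a space of dimension $O(n^{d-1})$. For $\ell=cq/n$, each ball $B(z_k,q/4)$ holds $J$ disjoint bumps, with $J$ larger than that dimension.

For $\theta\in[-1,1]^J$, let $a_\theta$ be the field obtained with bump coefficients $\theta$ in this ball. The moments of $a_\theta-a_{-\theta}$ against those polynomials are odd and continuous in $\theta$. By the Borsuk–Ulam theorem, they all vanish for some $\theta$ with $\|\theta\|_\infty=1$. Use $\pm\theta$ in every ball to define $a_\pm$.

Each $G(x_i,\cdot)$ is harmonic and at most $C/q$ on $B(z_k,q/2)$. On $B(z_k,q/4)$ it is therefore within $Cq^{-1}e^{-cn}$ of its Taylor polynomial of degree $n$, which is harmonic. So $\|Aa_+-Aa_-\|_\infty\le Cq^{-1}e^{-cn}\le m^{-N}$.

Each ball contains a bump with coefficient $\pm1$. Hence

$$
\|a_+-a_-\|_1\ge cq^{1-d}\ell^{s+d-1}\ge c\,q^sn^{-(s+d-1)}.\qquad∎
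$$

### C.5 Proof of Theorem 3

Write $\mathcal L(b)=\frac12\|\mathcal A_n(b)-y\|_2^2$ for $b\in[0,1]^n$.

**The landscape.** Any two points $b,b'$ of a face of the cube are joined, within that face, by a smooth curve along which $\mathcal A_n$ is affine. For (P), take the segment. For (S), let $u,u'>0$ be the discrete solutions and take, coordinatewise,

$$
b_t=\frac{(1-t)\,bu+t\,b'u'}{(1-t)\,u+t\,u'} .
$$

The solution for $b_t$ is $(1-t)u+tu'$. Consequently, if $\mathcal L$ has nonnegative derivative at $b$ in every direction into a face, then on that face

$$
\mathcal L(b')\ge\mathcal L(b)+\tfrac12\|\mathcal A_n(b')-\mathcal A_n(b)\|_2^2. \tag{11}
$$

Call $b$ *stationary* if $\partial_j\mathcal L(b)=0$ whenever $0<b_j<1$. By (11), stationary points in the same open face have the same residual.

We can write $\partial_j\mathcal L=W_jp_j$ with continuous $W_j>0$. For (P), take $W=1$ and $p=\nabla\mathcal L$. For (S), take $W=(\beta-\alpha)u$ and

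$$
p=-\big(L_n+\operatorname{diag}(\alpha+(\beta-\alpha)b)\big)^{-1}O^\top(Ou-y),
$$

where $L_n$ is the discrete negative Laplacian and $O$ is the readout. At a stationary point, $p$ vanishes on the free coordinates. So $p$ still solves its linear system when only those coordinates of $b$ change. In both models, therefore, stationary points in the same open face share $p$. Thus $p$ takes finitely many values on stationary points.

**The flow.** Absorb the pixel volume into $\sigma$ and put $\theta=(v-\frac12)/\sigma^2$. The denoising law is proportional to $e^{\theta\cdot a}\pi(a)$. Let $b$ be its mean, $\Sigma$ its covariance, and $g=\nabla\mathcal L(b)$. After rescaling time, (4) reads

$$
\dot\theta=-\Sigma g,\qquad \tfrac{d}{dt}\mathcal L(b)=-\|\Sigma g\|_2^2 .
$$

The map $\theta\mapsto\Sigma g$ is bounded and Lipschitz. Hence $\|\Sigma g\|_2^2$ is integrable and uniformly continuous in time, and $\Sigma g\to0$.

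Let $\kappa=\max\pi/\min\pi$. The denoising law is within a factor $\kappa$ of the product law proportional to $e^{\theta\cdot a}$, whose coordinate variances are $\tau_j=(2\cosh(\theta_j/2))^{-2}$. Writing $\Sigma=\frac12\mathbb E(a-a')(a-a')^\top$ for independent copies gives

$$
\kappa^{-2}\operatorname{diag}(\tau)\preceq\Sigma\preceq\kappa^2\operatorname{diag}(\tau),\qquad|\Sigma_{jk}|\le2\kappa^2\tau_j\tau_k\quad(j\ne k). \tag{12}
$$

Since $g^\top\Sigma g\to0$, we get $\tau_jg_j^2\to0$, and hence $\tau_jg_j\to0$, for every $j$. Also $b_j(1-b_j)=\Sigma_{jj}\le\kappa^2\tau_j$. So every limit point of $b(t)$ is stationary. The set of limit points is connected, so $p(b(t))$ converges to some $p^\infty$.

Suppose $p_j^\infty>0$. Then $g_j$ is eventually bounded below by a positive constant, so $\tau_j\to0$ and $|\theta_j|\to\infty$. By (12), for large times,

$$
\dot\theta_j\le-\tau_j\Big(\kappa^{-2}g_j-2\kappa^2\sum_{k\ne j}\tau_k|g_k|\Big)<0 .
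$$

Hence $\theta_j\to-\infty$ and $b_j\to0$. In the same way, $p_j^\infty<0$ forces $b_j\to1$. If $p_j^\infty=0$, then $g_j\to0$.

At every limit point, $\mathcal L$ thus has nonnegative derivative in all directions into the cube. By (11), that point is a global minimizer. Its true misfit is at most $\varepsilon_n$, and Theorem 2 applies to it. ∎

### C.6 Proof of Theorem 4

**Optimization.** Let $\nu=\pi_{v_0,\sigma}$ and $\Lambda(a)=\exp(-\|Aa-y\|_2^2/(2\gamma^2))$. Define

$$
F(\lambda)=\log\mathbb E_\nu e^{\lambda\cdot(Aa-y)}+\tfrac{\gamma^2}{2}\|\lambda\|_2^2,\qquad H_0=-\log\mathbb E_\nu\Lambda .
$$

By (1),

$$
\nabla F(\lambda)=AD(v_0+\sigma^2A^*\lambda,\sigma)-y+\gamma^2\lambda .
$$

So $v_k=v_0+\sigma^2A^*\lambda_k$, where $\lambda_k$ is gradient descent on $F$ from $0$ with step $1/(m+\gamma^2)$. Since $Aa\in[0,1]^m$, the Hessian of $F$ lies between $\gamma^2I$ and $(m+\gamma^2)I$.

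Completing the square gives $F\ge-H_0$, while $F(0)=0$. By strong convexity, the minimizer satisfies $\|\lambda^*\|_2\le\sqrt{2H_0}/\gamma$. The residual at $\lambda^*$ is $-\gamma^2\lambda^*$, and the residual is $m$-Lipschitz in $\lambda$. Each step contracts the distance to $\lambda^*$ by the factor $m/(m+\gamma^2)$, so $\|\lambda_T-\lambda^*\|_2\le(\gamma^2/m)\|\lambda^*\|_2$. Therefore

$$
\|A\hat a-y\|_2\le2\gamma^2\|\lambda^*\|_2\le2\gamma\sqrt{2H_0}. \tag{13}
$$

**Bounding $H_0$.** Put $p'=p/3$. Partition $[0,1]^m$ into at most $(2/\gamma)^m$ cubes of side at most $\gamma$. Except with probability $p'$, the cube containing $Aa^*$ has prior mass at least $p'(\gamma/2)^m$. On that cube $\Lambda\ge e^{-2m}$, so $\mathbb E_\pi\Lambda\ge p'(\gamma/15)^m$.

Next, $\nu\propto e^U\pi$ with

$$
U(a)=\langle\xi,a-\bar a\rangle/\sigma-\|a-\bar a\|_2^2/(2\sigma^2).
$$

Let $\pi^y\propto\Lambda\pi$, which is independent of $\xi$. By Jensen's inequality,

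$$
\mathbb E_\nu\Lambda\ \ge\ \mathbb E_\pi\Lambda\cdot\frac{\exp(\mathbb E_{\pi^y}U)}{\mathbb E_\pi e^U}.
$$

The denominator has mean $1$ over $\xi$, so it is at most $1/p'$ except with probability $p'$. Since $\|a-\bar a\|_2\le1$, the variable $\mathbb E_{\pi^y}U$ is Gaussian in $\xi$, with mean at least $-1/(2\sigma^2)$ and variance at most $\sigma^{-2}$. It is therefore at least $-\sigma^{-2}-\log(1/p')$ except with probability $p'$.

Together these give $H_0\le H$ with probability at least $1-p$. By (13),

$$
\|A\hat a-Aa^*\|_\infty\le2\gamma\sqrt{2H}+\gamma\le4\gamma\sqrt H .
$$

Finally, $1/h\le Cm^{1/d}$. So some $\gamma$ with $1/\gamma=\operatorname{poly}(m,1/\sigma,\log(1/p))$ makes the right side at most $h^{2s}$, and Theorem 2 gives the stated error. ∎
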